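# A Square-Root Law for the Gain of $\ell_1-\ell_2$-minimization over $\ell_1$-minimization with Cumulative Coherence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far $\ell_1-\ell_2$-minimization can outperform $\ell_1$-minimization on the same matrix. Let $p_1$ and $p_{12}$ be the largest densities at which the $\ell_1$ and $\ell_1-\ell_2$ models, respectively, recover a sparse vector in $R^n$ with i.i.d. symmetric entries from noiseless measurements with probability at least $1/2$. We prove that $p_{12}\le C\sqrt{p_1}$ for every matrix, and that this order is attained. If the cumulative coherence satisfies $\mu_1(2s-1)<1$, then
$$p_{12}\le C\Big(p_1+\frac{\log 2s}{s}\sqrt{p_1}+(s^4/n)^{1/3}\Big).$$
For large $n$ and $\ell_1$ thresholds below $1/(2s^2)$, a construction matches this bound up to logarithmic factors. For fixed $s$ and large $n$, it also gives incoherent matrices on which $\ell_1$-minimization usually fails with $O(s^2\log n)$ nonzero entries, while $\ell_1-\ell_2$-minimization usually succeeds with $\sqrt n$.

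**Keywords:** $\ell_1-\ell_2$-minimization, Cumulative Coherence, Random Sparse Signal, Recovery Threshold, Lewis Weights.

## 1 Introduction

The basic problem of compressed sensing is to find a sparse vector $x\in R^n$ from $Ax$, where $A\in R^{m\times n}$. Minimizing the number of nonzero entries is intractable in general, so one usually solves
$$\min_z\|z\|_1\qquad \text{subject to}\qquad Az=Ax.\tag{1}$$
A popular nonconvex alternative [6, 16] is
$$\min_z R(z):=\|z\|_1-\|z\|_2\qquad \text{subject to}\qquad Az=Ax.\tag{2}$$

Xie, Zhang and Xie [15] study (2) as a replacement for (1) in situations where (1) performs badly. They show that (2) recovers every $s$-sparse vector if the cumulative coherence satisfies
$$\mu_1(3s-1)+\kappa\mu_1(2s-1)<1-\kappa,\qquad \kappa=\Big(\frac{\sqrt s+1}{\sqrt{2s}-1}\Big)^2,\tag{3}$$
or if, for some positive integers $a,b$ with $2a\le b\le4a$,
$$\mu_1(s+a-1)+\frac{\sqrt s+1}{\sqrt b-1}\mu_1(s+a+b-1)\le1.\tag{4}$$

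Other guarantees for this penalty use mutual coherence [14], restricted isometry [8] or restricted eigenvalues [9]. The closest work to ours compares the two models directly. Tran and Webster [12] proved that the null space property for (1) also suffices for uniform recovery by (2). They also showed that its non-strict version suffices except for vectors whose nonzero entries have equal magnitude. Yin and Xin [17] showed that a difference-of-convex iteration started from (1) does no worse than (1). These results do not measure how much better (2) can be.

We measure this gain for random sparse vectors. Theorem 1 constructs matrices satisfying (4), and also (3) when $s\ge24$, on which (2) recovers far denser vectors than (1). Theorems 2 and 3 limit the gain, with and without a coherence assumption. Theorem 4 shows that the limits and the construction agree up to logarithmic and constant factors, respectively. To our knowledge these results are new.

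Section 2 collects the tools, Section 3 contains the theorems, and Section 4 concludes.

**Notations:** $[n]=\{1,\dots,n\}$, and $\|x\|_0$ counts the nonzero entries of $x$. The vector $x_T$ equals $x$ on $T$ and zero elsewhere. The letters $c,C$ denote positive absolute constants, which may change between statements. Logarithms are natural. The symbol $\xi$ denotes a vector of independent uniform signs.

## 2 Preliminary

**Definition 1 ([7, 13])** *For a matrix with unit columns $A_1,\dots,A_n$, the cumulative coherence is*
$$\mu_1(k)=\max_i\ \max_{|S|=k,\ i\notin S}\ \sum_{j\in S}|\langle A_i,A_j\rangle|.$$

Our upper bound assumes only $\mu_1(2s-1)<1$. This clearly follows from (3). It also follows from (4). Indeed, suppose that $\mu_1(2s-1)\ge1$. Since $\mu_1(k)/k$ is nonincreasing, $\mu_1(s)>1/2$. If $b\le s$, or if $s<b\le4s$, both summands in (4) exceed $1/2$. If $b>4s$, then $a>s$, so the first summand is at least $1$ and the second is positive. In each case (4) fails.

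Our examples satisfy the stronger condition
$$\mu_1(k)\le \frac{k}{1000s}\quad\text{for all }k.\tag{5}$$
It implies (4) with $a=s$ and $b=4s$. It also implies (3) for $s\ge24$, where $1-\kappa>0.009$. For $s\le23$ we have $\kappa>1$, and (3) cannot hold.

**Definition 2** *Fix a symmetric probability law $\mathcal G$ on $R\setminus\{0\}$. A random signal of density $p$ has entries $x_i=\theta_ig_i$, where $\theta_i\sim\mathrm{Bernoulli}(p)$ and $g_i\sim\mathcal G$ are all independent. Let $P_1(p)$ and $P_{12}(p)$ be the probabilities that $x$ is the unique solution of (1) and of (2). Set*
$$p_1=\sup\{p:P_1(p)\ge1/2\},\qquad p_{12}=\sup\{p:P_{12}(p)\ge1/2\},$$
*with $\sup\emptyset=0$.*

No constant $c$ or $C$ below depends on $\mathcal G$. We use four known results.

**Lemma 1 ([10])** *Let $V\subset R^n$ be a subspace of dimension $d\ge1$. There are weights $\tau_j\ge0$ and unit vectors $z_j\in R^d$ such that $\sum_j\tau_jz_jz_j^T=I_d$ and $V=\{(\tau_j\langle z_j,y\rangle)_j:y\in R^d\}$.*

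**Lemma 2 ([2])** *(Contraction.) For bounded $\mathcal K\subset R^n$ and $S\subset[n]$,*
$$E\sup_{h\in\mathcal K}\sum_{i\in S}\xi_i|h_i|\le E\sup_{h\in\mathcal K}\sum_{i\in S}\xi_ih_i.$$
*(Efron–Stein.) If $Z$ is a function of independent variables and $Z_a$ is a function of all but the $a$th variable, then $\mathrm{Var}\,Z\le\sum_aE(Z-Z_a)^2$.*

**Lemma 3 (Schläfli; see [5])** *For any $B_1,\dots,B_M\in R^D$, at most $2\sum_{j<D}\binom{M-1}{j}$ vectors in $\{\pm1\}^M$ have the form $(\operatorname{sgn}\langle y,B_i\rangle)_i$.*

**Lemma 4 ([7, Chapters 6, 7 and 9])** *Let $n\ge2$, $s\ge1$ and $k\in[n]$.*

*(a) If $D\ge Cs^2\log n$, then $R^D$ contains $n$ unit vectors whose pairwise inner products have magnitude at most $1/(2000s)$.*

*(b) Some matrix with $n$ unit columns and at most $C(k\log(en/k)+s^2\log n)$ rows satisfies (5) and has $\|h\|_1\ge4\sqrt k\|h\|_2$ on its kernel.*

Normalized random sign matrices give Lemma 4, by Hoeffding's inequality and the restricted isometry property.

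We now express failure of (1) and success of (2) in terms of signs. A *pattern* is a vector $\sigma\in\{-1,0,1\}^n$. We write $\sigma\sim\mathcal B(p)$ if its entries are independent and equal to $1$ and $-1$ with probability $p/2$ each.

**Definition 3** *A* witness *for $\sigma$ is a pair $(u,v)$ of vectors with disjoint supports such that*
$$Au=Av,\qquad \sigma_iu_i=|u_i|\ \text{ for all } i,\qquad \|v\|_1\le\|u\|_1=1.$$
*Given $0<\gamma<1$, a* certificate *for $\sigma$ is a vector $w\perp\ker A$ with $\|w\|_\infty\le1$ and $\sigma_iw_i\ge1-\gamma$ on the support of $\sigma$. A pattern that has a certificate is* certified.

A witness remains valid when nonzero entries are added to the pattern. A certificate remains valid when they are deleted.

**Lemma 5** *The vector $x$ fails to be the unique solution of (1) if and only if $\operatorname{sgn}x$ has a witness. If $(u,v)$ is a witness and $w$ is a certificate for the same pattern, then*
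$$\sum_{j:\,w_jv_j\le0}|v_j|\le\gamma.\tag{6}$$

**Proof:** The first assertion is the usual null space criterion. Given a witness, $\|x-t(u-v)\|_1\le\|x\|_1$ for small $t>0$. Conversely, let $0\ne h\in\ker A$ satisfy $\|x-h\|_1\le\|x\|_1$. Let $u$ be the restriction of $h$ to $\{i:h_ix_i>0\}$, and let $v=u-h$. Then $\|x-h\|_1\ge\|x\|_1-\|u\|_1+\|v\|_1$, so rescaling $(u,v)$ gives a witness.

The left side of (6) is at most $\sum_j(|v_j|-w_jv_j)\le1-\langle w,u\rangle\le\gamma$. □

Thus $P_1$ is a nonincreasing polynomial. Also $P_1(p)\ge P(x=0)\ge1-np$. Hence
$$p_1\ge\frac1{2n},\qquad\text{and if }p_1<1\text{, then }P_1(q)\le\frac12\text{ for }p_1\le q\le1.\tag{7}$$

## 3 Main result

We begin with the construction. The columns come in triples. On signals with one nonzero entry per occupied triple, the $\ell_1$ norm slightly prefers to spread that entry, and the $\ell_2$ term reverses this preference. The use of the penalty to select one entry from each group goes back to [6].

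**Theorem 1** *Let $D\ge1$, $N\ge400D$ and $n\ge3N$ be integers. For each law $\mathcal G$ there is a matrix with $n$ unit columns such that:*

*(i) at density $200D/N$, with probability at least $0.9$, the signal is not even a minimizer of (1);*

*(ii) $P_{12}(p)\ge0.9$ for all $p\le1/(8\sqrt N)$.*

*In particular, $p_1\le200D/N$ and $p_{12}\ge1/(8\sqrt N)$. If $D\ge Cs^2\log N$, the matrix can also be chosen to satisfy (5) and to have at most $3N+C(n\log N/\sqrt N+s^2\log n)$ rows.*

**Proof:** Choose $\eta\in(0,1)$ so small that, with probability at least $0.99$,
$$8\eta\Big(\frac{\|g\|_2}{\min_i|g_i|}+2N\Big)<1.\tag{8}$$
Put $\rho^2=1/(2000s)$, taking $s=1$ if (5) is not required. Take unit vectors $\alpha_i,\beta_i^+,\beta_i^-\in R^D$ for $i\in[N]$. Let $A^0$ have the following $3N$ unit columns in $R^D\times R^N\times R^N$:
$$\Big(\sqrt{1-(1-\eta)^2\rho^2}\,\alpha_i,\ (1-\eta)\rho e_i,\ 0\Big),\qquad\Big(\sqrt{1-2\rho^2}\,\beta_i^\pm,\ \rho e_i,\ \pm\rho e_i\Big).$$
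Let $A'$ consist of $n-3N$ columns of the matrix in Lemma 4(b), with $k=\lceil5n/\sqrt N\rceil$. Set $A=\operatorname{diag}(A^0,A')$. The number of rows is as stated. If $D\ge Cs^2\log N$, choose the $3N$ unit vectors by Lemma 4(a). Then (5) holds.

For $\lambda\in R^N$, let $h^\eta(\lambda)$ vanish on the coordinates of $A'$ and equal
$$\big(-\lambda_i,\ (1-\eta)\lambda_i/2,\ (1-\eta)\lambda_i/2\big)$$
on the $i$th triple. The last $2N$ rows of $A^0$ force every vector in $\ker A^0$ to have this form. The first $D$ rows then impose $\sum_i\lambda_iB_i=0$, for certain $B_i\in R^D$.

(i) Let $I$ be the set of triples in which only the first entry of $x$ is nonzero, and let $\epsilon_i$ be the sign of that entry. The size of $I$ is binomial with mean at least $50D$. Hence $P(|I|<25D)\le e^{-50/8}$.

Condition on a set $I$ with $|I|\ge25D$. By Lemma 3 and Hoeffding's inequality, the probability that some $y$ satisfies $\epsilon_i\langle y,B_i\rangle>0$ for all $i\in I$ is at most
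$$P\big(\mathrm{Bin}(24D,1/2)<D\big)\le e^{-10}.$$
If there is no such $y$, then $0$ lies in the convex hull of the vectors $\epsilon_iB_i$. This gives $\lambda\ne0$, supported in $I$, with $\epsilon_i\lambda_i\ge0$ and $\sum_i\lambda_iB_i=0$. After scaling $\lambda$ down,
$$\|x+h^\eta(\lambda)\|_1=\|x\|_1-\eta\|\lambda\|_1<\|x\|_1.$$

(ii) Outside an event of probability at most $3Np^2+np/k+0.01<0.1$, the following three statements hold: each triple contains at most one nonzero entry of $x$; the part $x'$ belonging to $A'$ is $k$-sparse; and (8) is valid. We show that such an $x$ is the unique solution of (2).

If $x=0$, this follows because $R$ vanishes only on $1$-sparse vectors and no column is zero. So let $X=\|x\|_2>0$, and let $x_{\min}$ be the least nonzero magnitude in $x$.

Adding a nonzero $h'\in\ker A'$ to $x'$ raises the $\ell_1$ norm by at least
$$\|h'\|_1-2\sqrt k\|h'\|_2>\|h'\|_2.$$
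This strictly raises $R$, whatever the entries in the triples are. It therefore suffices to prove $R(x+h^\eta(\lambda))>R(x)$ for $\lambda\neq0$.

First consider $z=x+h^0(\lambda)$. Let $\chi_i$ and $y_i$ be the $\ell_1$ norms of $x$ and $z$ on the $i$th triple. Put $\Delta_i=y_i-\chi_i$ and $\Delta=\sum_i\Delta_i$. The triangle inequality gives $0\le\Delta_i\le2|\lambda_i|$, and $\Delta_i=2|\lambda_i|$ when $\chi_i=0$.

At least two entries of $z$ in the triple have magnitude at least $|\lambda_i|/2$. Hence $y_i\ge|\lambda_i|$, and the squared $\ell_2$ norm of $z$ on the triple is at most $y_i(y_i-|\lambda_i|/2)$. Consequently
$$(X+\Delta)^2-\|z\|_2^2\ge\sum_i\Big(2(X-\chi_i)\Delta_i+\frac{y_i|\lambda_i|}2\Big).$$
Each summand is at least $x_{\min}|\lambda_i|/2$ and at least $\lambda_i^2/2$. The sum is thus at least $\frac12\|\lambda\|_1\max(x_{\min},\|\lambda\|_1/N)$. Dividing by $X+\Delta+\|z\|_2\le2(X+2\|\lambda\|_1)$ and using (8), we get
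$$R(z)-R(x)=X+\Delta-\|z\|_2\ge\frac{\|\lambda\|_1}{4(X/x_{\min}+2N)}>2\eta\|\lambda\|_1.$$
Finally, $\|h^\eta(\lambda)-h^0(\lambda)\|_1=\eta\|\lambda\|_1$, and $R$ is $2$-Lipschitz for the $\ell_1$ norm. So $R(x+h^\eta(\lambda))>R(x)$. □

The upper bounds need three lemmas. From now on, $\delta=10^{-3}$. The first lemma turns success of (2) into certificates. Its second step adapts the amplification idea of Bollobás and Thomason [1].

**Lemma 6** *Suppose that $P_{12}(p)\ge1/2$ and $np\ge4/\delta^2$. Put $\gamma=2/\sqrt{np}$ and $r=p/8000$. Let $Q(t)$ be the probability that $\sigma\sim\mathcal B(t)$ is certified. Then*
$$\gamma\le\delta,\qquad\gamma^2nr\le1,\qquad Q(t)\ge1-\delta\ \text{ for all }t\le2r.\tag{9}$$

**Proof:** Only the last assertion needs proof. If $x\ne0$ solves (2), it also minimizes the convex function $\|z\|_1-\langle z,x\rangle/\|x\|_2$ on the feasible set, since this function majorizes $R$ and equals it at $x$. Hence there is $w\perp\ker A$ with $\|w\|_\infty\le1$ and
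$$w_i\operatorname{sgn}x_i=1-|x_i|/\|x\|_2\quad\text{whenever }x_i\ne0.$$

Write $|g_i|$ as the quantile function of its law evaluated at a uniform variable $U_i\in(0,1)$. Call a nonzero entry small if $U_i\le1/2$, and large otherwise. By Chebyshev's inequality, there are at least $np/4$ large entries with probability at least $3/4$. In that case every small entry has $|x_i|\le\gamma\|x\|_2$. The signs of the small entries form a $\mathcal B(p/2)$ pattern, so $Q(p/2)\ge1/4$.

We claim that $Q(Lt)\le Q(t)^L$ for positive integers $L\le1/t$. Split a $\mathcal B(Lt)$ pattern into $L$ patterns by colouring its support at random. If the whole pattern is certified, so is every part. We pass from these parts to $L$ independent $\mathcal B(t)$ patterns, one coordinate at a time, and track the probability that all are certified.

Fix all other coordinates. If some part is uncertified when its entry at the current coordinate is $0$, the probability is zero before and after the change. Otherwise, let $b_a$ be $t/2$ times the number of values in $\{\pm1\}$ that would make part $a$ uncertified. The probability changes from $1-\sum_ab_a$ to $\prod_a(1-b_a)$, which is no smaller. This proves the claim.

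Taking $L=2000$ gives $Q(2r)\ge4^{-1/2000}\ge1-\delta$. Since $Q$ is nonincreasing, (9) follows. □

Let $\sigma$ be a certified pattern with support $S$. Let $J=J(\sigma)$ be the set of $j\notin S$ at which all certificates of $\sigma$ have the same nonzero sign. For uncertified $\sigma$, put $J(\sigma)=\emptyset$. For $H\ge1$, call $\sigma$ *$H$-regular* if:

* (a) $\sigma$ is certified and $|J|<H$;
* (b) every witness $(u,v)$ satisfies $\|v_{(S\cup J)^c}\|_\infty\le\gamma$ and $\|v_{(S\cup J)^c}\|_1\le8\gamma/r$;
* (c) $\|h_{S^c}\|_1\ge\delta\|h\|_1$ for all $h\in\ker A$.

**Lemma 7** *In the setting of Lemma 6, let $H\ge1$ and $0<t\le\delta r\min(1,Hr)$. Then $\sigma\sim\mathcal B(t)$ is $H$-regular with probability at least $0.98$.*

**Proof:** (a) Put $M=\lfloor r/t\rfloor$. Independently assign each coordinate to at most one of the patterns $\sigma^1,\dots,\sigma^M,\pi$, with probabilities $t,\dots,t,r$, and give it a uniform sign. Take further independent signs $\epsilon_1,\dots,\epsilon_M$. Then
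$$\omega=\pi+\sum_a\epsilon_a\sigma^a\sim\mathcal B(Mt+r),$$
so $\omega$ is certified with probability at least $1-\delta$.

Condition on $\sigma^1,\dots,\sigma^M$, and let $F_a=\operatorname{supp}\sigma^a\cup J(\sigma^a)$. Any certificate of $\omega$ certifies $\epsilon_a\sigma^a$. Its signs on $F_a$ are therefore $\epsilon_a$ times a fixed sign vector. Form a graph by joining $a\ne b$ when $F_a\cap F_b\ne\emptyset$. Let $\ell$ count the indices with $|J(\sigma^a)|\ge H$, and suppose that $\ell'$ of these are isolated in the graph.

For $\omega$ to be certified, each edge $ab$ must have a prescribed value of $\epsilon_a\epsilon_b$. A spanning forest has at least $(\ell-\ell')/2$ edges, and the conditions on its edges are independent.

Moreover, the sets $J(\sigma^a)$ of the isolated indices are disjoint from each other and from the supports of all the $\sigma^b$. At each of their coordinates, $\pi$ independently takes the forbidden sign with probability at least $r/2$. Thus the conditional probability that $\omega$ is certified is at most
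$$2^{-(\ell-\ell')/2}e^{-\ell'Hr/2}\le e^{-\nu\ell},\qquad \nu=\tfrac12\min(\log2,Hr).$$
Splitting $E\ell$ according to whether $\omega$ is certified, we obtain
$$M\,P(|J(\sigma)|\ge H)=E\ell\le M\delta+\frac1{e\nu}\le M\delta+2\max\Big(1,\frac1{Hr}\Big)\le5M\delta.$$
The last step uses $M\ge r/(2t)$. Hence (a) fails with probability at most $6\delta$.

(b) Let $\sigma$ be certified, with witness $(u,v)$. For $j\notin S\cup J$, some certificate has $w_jv_j\le0$. So $|v_j|\le\gamma$ by (6).

Suppose that $\|v_{(S\cup J)^c}\|_1>8\gamma/r$. Add a disjoint pattern $\pi$ as above, so that $\sigma+\pi\sim\mathcal B(t+r)$, and set
$$Y=\sum_{j\notin S\cup J}|v_j|\,\mathbf 1[\pi_jv_j<0].$$
Given $\sigma$, we have $EY>4\gamma$ and $\mathrm{Var}\,Y\le\gamma EY$. Chebyshev's inequality gives $P(Y\le\gamma)\le4/9$. But (6) forces $Y\le\gamma$ whenever $\sigma+\pi$ is certified. By (9), the probability that $\sigma$ is certified and violates (b) is at most $2\delta$.

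(c) Let $S'$ contain each index independently with probability $2t$. Realize $S$ as $\{i\in S':\xi_i=1\}$, and put
$$\mathcal K=\{h\in\ker A:\|h\|_1\le1,\ \|h_{(S')^c}\|_1\le\delta\}.$$
The quantity $\sup_{\mathcal K}\sum_{i\in S'}\xi_i|h_i|$ is nonnegative, and it is at least $1-2\delta$ when (c) fails.

The pattern $\xi_{S'}\sim\mathcal B(2t)$ has a certificate $w$ with probability at least $1-\delta$. In that case, every $h\in\mathcal K$ satisfies
$$\sum_{i\in S'}\xi_ih_i=\sum_{i\in S'}(\xi_i-w_i)h_i-\sum_{i\notin S'}w_ih_i\le\gamma+\delta.$$
In all cases this sum is at most $1$. Contraction (Lemma 2), applied for fixed $S'$, gives $(1-2\delta)P(\text{(c) fails})\le3\delta$.

The three failure probabilities total at most $12\delta<0.02$. □

Cumulative coherence enters only through the next lemma. Its proof follows the Lewis weight method of [4, 11]. The comparison between the weights and coordinate bounds appears in [3].

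**Lemma 8** *Suppose that $\mu_1(2s-1)<1$. For every subspace $V\subset\ker A$ of dimension $d\ge1$ and every $S\subset[n]$,*
$$E\sup_{h\in V,\ \|h\|_1\le1}\sum_{i\in S}\xi_i|h_i|\le2\Big(\frac{\sqrt d\,(2+\log d)}{s}\Big)^{1/2}.\tag{10}$$

**Proof:** We first show that $\|h\|_\infty\le\|h\|_1/(2s)$ on $\ker A$. Otherwise there is a null vector with $|h_i|=\|h\|_\infty=1$ and $\sum_{j\ne i}|h_j|\le2s-1$. Then $(|h_j|)_{j\ne i}$ is a convex combination of indicators of sets of size at most $2s-1$. This gives the contradiction
$$1\le\sum_{j\ne i}|\langle A_i,A_j\rangle||h_j|\le\mu_1(2s-1).$$

Take $\tau_j,z_j$ from Lemma 1, so that $\sum_j\tau_j=d$. The null vector $(\tau_j\langle z_j,z_i\rangle)_j$ has $i$th entry $\tau_i$. By Cauchy–Schwarz, its $\ell_1$ norm is at most $\sqrt d$. Hence $\tau_i\le\sqrt d/(2s)$.

Every $h\in V$ satisfies $h_i=\tau_i\sum_jh_j\langle z_i,z_j\rangle$. In particular, $|h_i|\le\tau_i$ when $\|h\|_1\le1$. Put $Y_j=\sum_{i\in S}\xi_i\tau_i\langle z_i,z_j\rangle$ and $k=2+\log d$. For such $h$, Hölder's inequality gives
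$$\sum_{i\in S}\xi_ih_i=\sum_jh_jY_j\le\Big(\sum_j\tau_j|Y_j|^k\Big)^{1/k}.$$
We have $EY_j^2\le\max_i\tau_i$. By Khintchine's inequality, the right side has expectation at most $d^{1/k}(k\sqrt d/(2s))^{1/2}$. Now use $d^{1/k}\le e$ and contraction. □

**Theorem 2** *If $A$ has $n\ge2s$ unit columns and $\mu_1(2s-1)<1$, then*
$$p_{12}\le C\Big(p_1+\frac{\log2s}{s}\sqrt{p_1}+\Big(\frac{s^4}{n}\Big)^{1/3}\Big).\tag{11}$$

**Proof:** Put $H=\max(1,c_0s^2/\log^2(2s))$. Choose the absolute constant $c_0$ so that $H\le s^2$ and the right side of (10) is at most $0.01$ for $1\le d<H$.

Suppose that $P_{12}(p)\ge1/2$ for some $p$ exceeding the right side of (11). If $C$ is large, then $p_1<1$, and (7) gives $np\ge C/2$. So Lemma 6 applies. Enlarging $C$, we also have
$$2p_1\le\delta r\min(1,Hr),\qquad\frac{H\gamma}{r}\le\frac{s^2}{\sqrt n\,r^{3/2}}\le\frac\delta{100}.\tag{12}$$

First we show that the witnesses of an $H$-regular pattern $\sigma$ lie near a subspace of small dimension. Let $W$ be the set of vectors $h=u-v$ arising from its witnesses. Each has $\|h\|_1\le2$. Their restrictions to $J$ span a space of dimension $d<H$.

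Choose $h^1,\dots,h^d\in W$ whose restrictions span a parallelepiped with at least half the supremal volume. Let $V(\sigma)\subset\ker A$ be the span of $h^1,\dots,h^d$. By Cramer's rule, each $h\in W$ agrees on $J$ with some
$$\bar h=\sum_ac_ah^a\in V(\sigma),\qquad |c_a|\le2.$$
If $d=0$, we take $\bar h=0$. Properties (b) and (c), together with (12), give
$$\|h-\bar h\|_1\le\frac1\delta\|(h-\bar h)_{S^c}\|_1\le\frac{8\gamma(1+2d)}{\delta r}\le\frac14.\tag{13}$$
For patterns that are not $H$-regular, put $V(\sigma)=\{0\}$.

Now let $\sigma\sim\mathcal B(2p_1)$ have support $S$, and let $\xi$ be independent of $\sigma$. Set
$$\Psi=\sup_{h\in V(\sigma),\ \|h\|_1\le1}\sum_{i\in S}\xi_i|h_i|\ge0.$$
Lemma 8, applied for fixed $\sigma$, gives $E\Psi\le0.01$.

Put $\sigma'=(\xi_i\sigma_i)_i$ and $T=\{i\in S:\xi_i=1\}$. Then $\sigma'\sim\mathcal B(2p_1)$ and $\sigma_T\sim\mathcal B(p_1)$. By (7), (9) and Lemma 7, with probability at least $0.4$ the pattern $\sigma$ is $H$-regular, $\sigma'$ is certified, and $\sigma_T$ has a witness $(u,v)$.

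On this event, $(u,v)$ is a witness for both $\sigma$ and $\sigma'$. Certificates of these two patterns have opposite signs on $S\setminus T$. Applying (6) to each gives $\|v_{S\setminus T}\|_1\le2\gamma$. Since $u$ is supported in $T$, the vector $h=u-v$ satisfies
$$\sum_{i\in S}\xi_i|h_i|\ge1-2\gamma.$$
By (13), $\sum_{i\in S}\xi_i|\bar h_i|\ge1/2$ and $\|\bar h\|_1\le9/4$. Thus $\Psi\ge2/9$ on this event. Hence $E\Psi>0.08$, a contradiction. □

The next bound has no term depending on $n$, and it makes no assumption on the matrix.

**Theorem 3** *Every real matrix satisfies $p_{12}\le C\sqrt{p_1}$.*

**Proof:** Suppose that $P_{12}(p)\ge1/2$ for some $p>C\sqrt{p_1}$. As before, $np\ge C/2$ and Lemma 6 applies. Put $N=\lfloor1/p_1\rfloor$ and $K=Nr^2$. Taking $C$ large makes $K$ as large and $\gamma$ as small as we wish.

Call a pattern *bad* if it is $1$-regular and has a witness. By (7) and Lemma 7, a $\mathcal B(1/N)$ pattern is bad with probability at least $1/4$. For each bad pattern, fix a witness and put $f=v_{S^c}$. Since $J=\emptyset$, properties (b) and (c) give
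$$\|f\|_\infty\le\gamma,\qquad\delta\le\|f\|_1\le\min(1,8\gamma/r).\tag{14}$$
In particular, $\gamma/r\ge\delta/8$.

Give every coordinate an independent uniform colour in $[N]$ and a uniform sign. This produces disjoint patterns $\sigma^1,\dots,\sigma^N$, each with law $\mathcal B(1/N)$. Independently, let $\zeta\in\{-1,0,1\}^N$ have law $\mathcal B(r)$.

Let $G$ be the event that $\|\zeta\|_0\le2rN$ and $\sum_a\zeta_a\sigma^a$ is certified. Given $\zeta$, this sum has law $\mathcal B(\|\zeta\|_0/N)$. So Chebyshev's inequality and (9) give
$$P(G^c)\le\frac1{rN}+\delta\le2\delta.\tag{15}$$
The expected fraction of bad patterns among the $\sigma^a$ is at least $1/4$. So with probability at least $1/8$, at least $N/8$ of them are bad. We condition on any such family and prove that $P(G)\le1/2$. This contradicts (15).

Let $f^a$ be the vector in (14) for bad $\sigma^a$, and let $f^a=0$ otherwise. With $y_\pm=\max(\pm y,0)$, set
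$$X_j^\pm=\sum_a(\zeta_af^a_j)_\pm,\qquad Z=\sum_j\min(X_j^+,X_j^-).$$
On $G$, take a certificate $w$ of $\sum_a\zeta_a\sigma^a$. Bound the $j$th minimum by $X_j^+$ if $w_j\le0$, and by $X_j^-$ otherwise. Applying (6) to $\zeta_a\sigma^a$, for each bad $\sigma^a$ with $\zeta_a\neq0$, yields
$$Z\le2\gamma rN\quad\text{on }G.\tag{16}$$

We next bound $EZ$ from below. Put $m_j=\sum_a|f_j^a|$, so that $\sum_jm_j\ge\delta N/8$. The set $I=\{j:m_j\ge\delta N/(16n)\}$ then satisfies $\sum_{j\in I}m_j\ge\delta N/16$. For $j\in I$, (9) and (14) give
$$m_j\ge\frac{\delta K\gamma^2}{16r}\ge\frac{\delta^2K\gamma}{128}\ge2\gamma.$$
Expanding $X_j^+X_j^-$ over pairs $a\ne b$, we find
$$EX_j^+X_j^-\ge\frac{r^2}4m_j(m_j-\gamma)\ge\frac{r^2m_j^2}8,$$
$$E\big[X_j^+X_j^-(X_j^++X_j^-)\big]\le(2\gamma+rm_j)\,EX_j^+X_j^-.$$
The inequality $\min(y,y')\ge yy'/(y+y')$ and Cauchy–Schwarz now give
$$E\min(X_j^+,X_j^-)\ge\frac{r^2m_j^2}{8(2\gamma+rm_j)}\ge\frac{rm_j}{16}\min\Big(1,\frac{\delta K\gamma}{32}\Big).$$
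Summing over $I$, for large $K$ and small $\gamma$ we obtain
$$EZ\ge\frac{\delta rN}{256}\min\Big(1,\frac{\delta K\gamma}{32}\Big)\ge4\gamma rN.\tag{17}$$

Let $Z_a$ be the value of $Z$ with $\zeta_a$ replaced by $0$. Then $0\le Z-Z_a\le\|f^a\|_1\le1$. By concavity, removing a summand $y$ from $X_j^\pm$ lowers the $j$th minimum by at most the fraction $y/X_j^\pm$ of its value. Hence $\sum_a(Z-Z_a)\le2Z$, and Lemma 2 gives $\mathrm{Var}\,Z\le2EZ$. By (16), (17) and Chebyshev's inequality,
$$P(G)\le\frac8{EZ}\le\frac{2r}{\gamma K}\le\frac{16}{\delta K}\le\frac12.\qquad\square$$

Success of (2) was used only to produce the vector $w$ in Lemma 6, and a local minimizer produces it equally well. So Theorems 2 and 3 remain true if success means only that $x$ is a local minimizer of (2).

Combining the three theorems gives the extremal law.

**Theorem 4** *(i) Let $0<q\le1/2$ and $n\ge C/q$. Among matrices with $n$ columns and $p_1\le q$, the supremum of $p_{12}$ lies between $c\sqrt q$ and $C\sqrt q$.*

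*(ii) Let $s\ge1$ and $0<q\le1/(2s^2)$, and let $n$ be sufficiently large in terms of $s$ and $q$. Among matrices with $n$ unit columns, $\mu_1(2s-1)<1$ and $p_1\le q$,*
$$\frac{c}{\sqrt{\log(1/q)}}\cdot\frac{\sqrt q}{s}\ \le\ \sup p_{12}\ \le\ C\log(2s)\cdot\frac{\sqrt q}{s}.$$
*The same bounds hold if $\mu_1(2s-1)<1$ is replaced by (4), or by (3) when $s\ge24$.*

**Proof:** For (i), use Theorem 3, and Theorem 1 with $D=1$ and $N=\lceil200/q\rceil$.

For the upper bound in (ii), use Theorem 2. Both $q$ and, for large $n$, $(s^4/n)^{1/3}$ are at most $\sqrt q/s$. For the lower bound, use Theorem 1 with $D=\lceil C's^2\log(1/q)\rceil$ and $N=\lceil200D/q\rceil$. Since $s^2\le1/q$, a large absolute constant $C'$ ensures $D\ge Cs^2\log N$. The last assertion follows from the implications after Definition 1. □

For a concrete case, fix $s$ and take $N=\lfloor n/100\rfloor$ and $D=\lceil Cs^2\log n\rceil$ in Theorem 1. For large $n$, the matrix has at most $n/10$ rows and satisfies (5). Model (1) fails with probability at least $0.9$ on signals with $O(s^2\log n)$ expected nonzero entries. Model (2) succeeds with probability at least $0.9$ on signals with up to $\sqrt n$ expected nonzero entries. By Theorem 3, no matrix with such a low $\ell_1$ threshold can improve the exponent $1/2$.

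## 4 Conclusion

Under the cumulative coherence conditions of [15], $\ell_1-\ell_2$-minimization can recover much denser random signals than $\ell_1$-minimization, but the gain obeys a square-root law. For large $n$, an $\ell_1$ threshold of at most $q\le1/(2s^2)$ allows an $\ell_1-\ell_2$ threshold of $\sqrt q/s$ and no more, up to logarithmic factors. Once $p_1$ exceeds both $\log^2(2s)/s^2$ and $(s^4/n)^{1/3}$, the gain is at most a constant factor.

These results concern noiseless recovery with constant success probability, and Theorem 1 concerns the global minimizer rather than a particular algorithm. We have not determined the exact logarithms in Theorem 4(ii) or the best form of the last term in (11).
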